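\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mrt}{\mathcal{M}^{\otimes}_{rt}}
\newcommand{\Mca}{\mathcal{M}^{\otimes}_{ca}}
\DeclareMathOperator{\diam}{diam}

\title{Rounding Time: A Short Proof of Near-Optimal Learning\\ with Timed Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timed reward machines let the rewards of a learning agent depend on when it acts. With real-valued delays, the learning problem has infinitely many states and actions. Roy, Majumdar, Raha, Parker and Kwiatkowska showed that Q-learning on a finite corner-point abstraction nevertheless gives an $\varepsilon$-optimal policy, for a discount factor chosen according to $\varepsilon$. We give a short proof that works for every discount factor in $(0,1)$, with or without a bound on the horizon. The proof rounds all timestamps to integers using one random threshold, distributed so that the expected discount at each timestamp is unchanged. The value of any real-time policy is then exactly an average of values of policies in the abstraction.
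\end{abstract}

\section{Introduction}

In reinforcement learning (RL), a task is described by its rewards. Reward machines~\cite{IKVM22} use a finite automaton to make rewards depend on the order of past events. The timed reward machines (TRMs) of Roy et al.~\cite{RMRPK25} add the clocks of timed automata~\cite{AD94}, so that rewards can also depend on deadlines and waiting times. The agent chooses a delay before each action, and a reward collected at time $t$ is discounted by $\gamma^t$.

\begin{example}[{\cite[Example~3]{RMRPK25}}]\label{ex:intro}
An agent performs two actions, each lasting one time unit, and may wait before either at cost rate $1$. The first action pays $5$ if it ends strictly after time $1$. The second pays $7$ if it ends strictly before time $3$. An action that misses its constraint pays $-10$. Integer delays cannot meet both constraints, but the delays $0.1$ and $0$ do. Shortening the first delay improves the return, as long as it stays positive.
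\end{example}

The \emph{corner-point abstraction} captures such choices in a finite model. It stores a clock region, which decides the timing constraints, and an integer corner of that region, and it computes rewards from integer delays. The main theorem of Roy et al.~\cite[Theorem~4]{RMRPK25} says that, for each $\varepsilon>0$, there is a $\gamma<1$ for which Q-learning on this abstraction yields an $\varepsilon$-optimal real-time policy. Their proof bounds the horizon and takes $\gamma$ close to $1$, so that the return is nearly affine in the timestamps.

We prove the theorem for every $\gamma\in(0,1)$, starting from one identity. Let $\xi\in[0,1)$ be random, with $\Pr[\xi<f]=(1-\gamma^f)/(1-\gamma)$ for $0\le f\le1$. Then
\begin{equation}\label{eq:identity}
\E_\xi\big[\gamma^{\lceil t-\xi\rceil}\big]=\gamma^t\qquad\text{for every real } t.
\end{equation}
Indeed, write $t=m+f$ with $m$ an integer and $0\le f<1$. The number $\lceil t-\xi\rceil$ is $m+1$ if $\xi<f$ and $m$ otherwise, so the left side is $\gamma^m\big(1-(1-\gamma)\Pr[\xi<f]\big)=\gamma^{m+f}$.

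After recalling Q-learning (Section~\ref{sec:prelim}), we observe that the return is linear in the discounts $\gamma^{t_i}$ of the timestamps (Section~\ref{sec:problem}). Rounding all timestamps with the same $\xi$ turns a real-time policy into a policy of the abstraction, and by~\eqref{eq:identity} this loses nothing on average. Conversely, real delays can follow an abstract policy as closely as we wish. Both directions use the same lemma about a single step (Section~\ref{sec:realtime}).

\subsection{Related Work}
We begin with the closest work. Section~\ref{sec:discussion} compares the arguments.

\paragraph{Timed Reward Machines.}
The model, the learning algorithm and the lifting of abstract policies to real time are those of~\cite{RMRPK25}. Our contribution is the proof, together with the removal of the restrictions on $\gamma$ and on the horizon. We use none of the lemmas of that paper.

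\paragraph{Corner Points in Timed Automata.}
The abstraction is due to Bouyer, Brinksma and Larsen~\cite{BBL08}. So is the idea of following an abstract run while keeping a diameter small, which we use for lifting. Fahrenberg and Larsen~\cite{FL09} showed that the abstraction preserves time-discounted optima in timed automata without probabilities. For probabilistic timed automata, Jurdzi\'nski et al.~\cite{JKNT09} treat concave prices through the related boundary region graph, with discounting per transition.

\paragraph{Digitization and Rounding.}
Rounding all timestamps at a common threshold is the digitization of Henzinger, Manna and Pnueli~\cite{HMP92}. It was extended to strategies of probabilistic timed automata and games with non-strict guards in~\cite{KNPS06,KNP19}. Proving integrality by a shared random threshold is a known technique in optimization~\cite{BTV99}, and treating discount factors as linear variables goes back at least to Grinold's work on payment scheduling~\cite{Gri72}. Identity~\eqref{eq:identity} combines these ideas.

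\section{Preliminaries and Background}\label{sec:prelim}

Throughout, $\gamma\in(0,1)$ is fixed and $\lambda=-\ln\gamma$. For a finite nonempty set $P\subseteq\real$, we write $\diam P=\max P-\min P$.

\subsection{Markov Decision Processes}
We use Markov decision processes (MDPs) whose actions have durations $\tau\ge1$. Taking action $a$ in state $z$ produces a random next state $z'$ and a reward $r=r(z,a,z')$, and multiplies all later rewards by $\gamma^{\tau}$. A \emph{policy} maps histories to actions, and is \emph{positional} if it depends only on the current state. Its value $V^\pi$ is its expected total discounted reward. We put $V^*=\sup_\pi V^\pi$, and call $\pi$ \emph{$\varepsilon$-optimal} if $V^\pi\ge V^*-\varepsilon$.

\subsection{Q-learning}
After sampling a step, Q-learning with learning rate $\kappa\in[0,1]$ performs the update
\[
Q(z,a)\leftarrow(1-\kappa)\,Q(z,a)+\kappa\big(r+\gamma^{\tau}\max_{a'}Q(z',a')\big).
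\]
The \emph{standard assumptions} are that each rate is chosen before its sample is drawn and that, almost surely, the rates used at each pair $(z,a)$ satisfy $\sum\kappa=\infty$ and $\sum\kappa^2<\infty$. A positional policy is \emph{greedy} for $Q$ if it maximizes $Q(z,\cdot)$ at every $z$.

\begin{fact}\label{fact:q}
In a finite MDP, under the standard assumptions, there is almost surely an update after which every greedy policy is optimal.
\end{fact}

This textbook fact is the only outside result that we need. The expected update target is a $\gamma$-contraction of $Q$ in the maximum norm, and policies greedy for its fixed point $Q^*$ are optimal~\cite[Chapter~6 and Section~11.3]{Put94}. The sampling noise has conditional mean zero and conditional variance $O(1+\|Q\|_\infty^2)$. Under these conditions $Q\to Q^*$ almost surely~\cite[Proposition~4.4]{BT96}; see also~\cite{WD92}. As there are finitely many pairs $(z,a)$, every policy greedy for $Q$ is eventually greedy for $Q^*$.

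\section{Problem Formulation}\label{sec:problem}

\subsection{Timed Reward Machines}
The environment has finite sets $S$ of states and $A$ of actions, transition probabilities $T(s,a,s')$, and labels $L(s,a)$. A TRM has a finite set $U$ of states, an initial state $u_0$, a finite set $X$ of clocks, and finitely many transitions $\theta=(u,l,\phi,\rho,u')$. Here $l$ is a label, $\rho\subseteq X$ is the set of clocks to reset, and the \emph{guard} $\phi$ is a conjunction of comparisons ($<,\le,=,\ge,>$) between clocks and natural numbers. Let $M$ be the largest constant in a guard.

Each transition carries a reward $r^\theta(s,a,s')$ and each TRM state a reward rate $r^u(s)$. These may have either sign, and $B>0$ bounds their absolute values. The machine is deterministic: its state, the label and the clock values enable exactly one transition. Any missing transitions are directed to a terminal state. Terminal states are absorbing and give no further reward.

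\paragraph{The real-time product.}
A \emph{valuation} is a map $v\colon X\to\real_{\ge0}\cup\{\infty\}$, where $\infty$ stands for a forgotten value above $M$. A clock is \emph{active} if its value is finite.

The MDP $\Mrt$ has states $(s,u,v)$ and actions $(d,a)\in[0,M]\times A$ of duration $d+1$. It starts in $(s_0,u_0,\mathbf 0)$, with $s_0\in S$ arbitrary. On action $(d,a)$, the environment moves to $s'$ with probability $T(s,a,s')$. The TRM takes the transition $\theta=(u,L(s,a),\phi,\rho,u')$ whose guard holds at $v+d+1$. The next valuation is obtained from $v+d+1$ by setting the clocks in $\rho$ to $0$, and then the clocks above $M$ to $\infty$. The reward is
\begin{equation}\label{eq:reward}
r^\theta(s,a,s')+\frac{1-\gamma^d}{\lambda}\,r^u(s).
\end{equation}
Runs are infinite. A bounded horizon $H$ is the special case in which the TRM state includes a step counter and becomes terminal after $H$ steps.

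\paragraph{Linearity of the return.}
A run has \emph{timestamps} $t_0=0$ and $t_{i+1}=t_i+d_i+1$, and an \emph{untimed part} $(s_i,u_i,a_i,\theta_i)_{i\ge0}$. Put $b_i=r^{\theta_i}(s_i,a_i,s_{i+1})$, $c_i=r^{u_i}(s_i)$ and $c_{-1}=0$. Since $\gamma^{t_i+d_i}=\gamma^{t_{i+1}}/\gamma$, the return is
\begin{equation}\label{eq:linear}
\sum_{i\ge0}\gamma^{t_i}\Big(b_i+\frac{1-\gamma^{d_i}}{\lambda}\,c_i\Big)=\sum_{i\ge0}w_i\gamma^{t_i},
\qquad\text{where } w_i=b_i+\frac{c_i}{\lambda}-\frac{c_{i-1}}{\gamma\lambda}.
\end{equation}
The weights $w_i$ depend only on the untimed part. They satisfy $|w_i|\le 2B/(\gamma\lambda)$, because $\gamma(1+\lambda)\le1$. As $t_i\ge i$, the series converge absolutely.

\begin{problem}
Given $\varepsilon>0$ and sample access to the environment, learn an $\varepsilon$-optimal policy for $\Mrt$.
\end{problem}

\section{The Real-time Setting}\label{sec:realtime}

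\subsection{The Corner-Point Abstraction}

\paragraph{Regions and corners.}
Consider the differences $v(x)-v(y)$, where each of $x,y$ is an active clock or a dummy clock that is always $0$. Two valuations lie in the same \emph{region} if they have the same active clocks and their corresponding differences compare in the same way with every integer. This is the usual definition by integer parts and the order of fractional parts. The region $[v]$ of $v$ decides every guard.

A \emph{corner} of $[v]$ is an integer valuation $\alpha$, with the same active clocks, in the closure of $[v]$. A region confines each difference to an integer or to an open unit interval, and its closure is obtained by closing these intervals. So $\alpha$ is a corner exactly when each $\alpha(x)-\alpha(y)$ is at distance less than $1$ from $v(x)-v(y)$. In terms of the set of \emph{offsets}
\[
P(v,\alpha)=\{0\}\cup\{\alpha(x)-v(x): x\text{ active}\},
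\]
this reads
\begin{equation}\label{eq:corner}
\alpha\text{ is a corner of }[v]\iff\diam P(v,\alpha)<1.
\end{equation}

\paragraph{The abstract product.}
The MDP $\Mca$ has states $(s,u,R,\alpha)$, where $\alpha$ is a corner of the region $R$. It starts in $(s_0,u_0,[\mathbf0],\mathbf0)$.

A \emph{move} is a pair of integers $(k,\sigma)$ with $0\le k\le M$ and $|\sigma|\le2|X|$. To find its \emph{target}, shift $R$ by $k+1$ time units. Then go $\sigma$ regions forward in time (or $|\sigma|$ backward, if $\sigma<0$), staying among the regions that have $\alpha+k+1$ as a corner. The move is \emph{valid} if its target exists and it respects the delay range $[0,M]$, that is, $\sigma\ge0$ when $k=0$ and $\sigma\le0$ when $k=M$.

An action $(k,\sigma,a)$ consists of a valid move and an action $a\in A$, and has duration $k+1$. The environment moves according to $T$, and the TRM takes the transition enabled by $L(s,a)$ and the target. The reward is~\eqref{eq:reward} with $d=k$. The next region and corner are obtained from the target and $\alpha+k+1$: in both, the reset clocks become $0$, and the other clocks that exceed $M$ in the target become $\infty$. We keep only the reachable states, of which there are finitely many. Formula~\eqref{eq:linear} holds in $\Mca$ as well, with the integer timestamps $n_0=0$ and $n_{i+1}=n_i+k_i+1$.

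\paragraph{Matching one step.}
We say that a delay $d\in[0,M]$ \emph{$\delta$-fits} $k$ at $(v,\alpha)$ if
\[
\diam\big(P(v,\alpha)\cup\{d-k\}\big)<\delta.
\]
This implies $|d-k|<\delta$. The next lemma shows that the regions reached by fitting delays do not depend on $\delta$. We will round with $\delta=1$ and lift with $\delta$ small.

\begin{lemma}\label{lem:step}
Let $\diam P(v,\alpha)<\delta\le1$ and $k\in\{0,\dots,M\}$.
\begin{enumerate}
\item[(a)] The targets of the valid moves $(k,\sigma)$ from $([v],\alpha)$ are exactly the regions $[v+d+1]$ for which $d$ $\delta$-fits $k$.
\item[(b)] Suppose that $d$ $\delta$-fits $k$ and that the valid move $(k,\sigma)$ has target $[v+d+1]$. Then $(d,a)$ from $(s,u,v)$ and $(k,\sigma,a)$ from $(s,u,[v],\alpha)$ take the same TRM transition. They lead to a valuation $v'$ and a pair $([v'],\alpha')$ with $\diam P(v',\alpha')<\delta$.
\end{enumerate}
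\end{lemma}

\begin{proof}
Put $P=P(v,\alpha)$, $\beta=\alpha+k+1$ and $v_\eta=v+k+1+\eta$, where $\eta$ stands for $d-k$. By the definition of offsets,
\begin{equation}\label{eq:shift}
P(v_\eta,\beta)\subseteq(P\cup\{\eta\})-\eta.
\end{equation}

(a) The offsets of the active clocks cut $\real$ into at most $2|X|+1$ cells, each a point or an open interval. Number the cells from left to right so that cell $0$ contains $0$. By~\eqref{eq:corner}, the $\eta$ for which $\beta$ is a corner of $[v_\eta]$ form an interval $I$. On $I$, each active $v_\eta(x)$ is at distance less than $1$ from $\beta(x)$, and compares with it as $\eta$ compares with $\alpha(x)-v(x)$. Differences between active clocks do not depend on $\eta$. Hence, on $I$, the region $[v_\eta]$ changes exactly when $\eta$ changes cell, and in cell $\sigma$ it is the target of $(k,\sigma)$.

The $\eta$ with $\diam(P\cup\{\eta\})<\delta$ form an open interval $J\subseteq(-1,1)$, and $J\subseteq I$ by~\eqref{eq:shift}. Since $J$ is open and contains $P$, it meets every cell. The requirement $k+\eta\in[0,M]$ removes from $J$ only the negative numbers when $k=0$ and the positive numbers when $k=M$. The cells lost are those with $\sigma<0$ and $\sigma>0$, respectively, as in the definition of validity.

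(b) Both actions test guards in the same region, so they take the same transition and then reset and forget the same clocks. A reset clock has offset $0$ and a forgotten clock has none. Thus $P(v',\alpha')\subseteq P(v_{d-k},\beta)$, which has diameter less than $\delta$ by~\eqref{eq:shift}.
\end{proof}

\subsection{Rounding and Lifting Policies}

Values are taken at the initial states for a given $s_0$, and a subscript indicates the MDP. We first show that the abstraction loses no value.

\begin{lemma}[Rounding]\label{lem:round}
For every policy $\pi$ of $\Mrt$ there are policies $\pi_\xi$ of $\Mca$, for $\xi\in[0,1)$, such that $V_{rt}^\pi=\E_\xi[V_{ca}^{\pi_\xi}]$ when $\xi$ is distributed as in~\eqref{eq:identity}. In particular, $V^*_{rt}\le V^*_{ca}$.
\end{lemma}

\begin{proof}
Fix $\xi$. Along a run of $\pi$, put
\[
n_i=\lceil t_i-\xi\rceil,\qquad e_i=t_i-n_i,\qquad k_i=n_{i+1}-n_i-1.
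\]
Then $n_0=0$. All the errors $e_i$ lie in $(\xi-1,\xi]$, so any two differ by less than $1$. Since $d_i-k_i=e_{i+1}-e_i$, the integer $k_i$ lies in $\{0,\dots,M\}$.

The policy $\pi_\xi$ simulates $\pi$ on the environment states that it observes. When $\pi$ plays $(d_i,a_i)$ in $(s_i,u_i,v_i)$, it plays $a_i$ with the valid move $(k_i,\sigma_i)$ whose target is $[v_i+d_i+1]$. To see that this move exists, assume inductively that both runs have taken the same transitions and that the abstract state is $(s_i,u_i,[v_i],\alpha_i)$. If an active clock $x$ was last zero at time $t_j$, then $v_i(x)=t_i-t_j$ and $\alpha_i(x)=n_i-n_j$, so its offset is $e_j-e_i$. Therefore
\[
P(v_i,\alpha_i)\cup\{d_i-k_i\}\subseteq\{e_0,\dots,e_{i+1}\}-e_i,
\]
and this set has diameter less than $1$. Lemma~\ref{lem:step} with $\delta=1$ supplies $\sigma_i$ and continues the induction.

The probabilities $T$ do not depend on delays, so the two runs are coupled with the same untimed part. By~\eqref{eq:linear},
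\[
V_{ca}^{\pi_\xi}=\E_\pi\sum_{i\ge0}w_i\,\gamma^{\lceil t_i-\xi\rceil}.
\]
Now average over $\xi$. The $i$th term is $O(\gamma^i)$ uniformly, so Fubini's theorem and~\eqref{eq:identity} give $\E_\pi\sum_i w_i\gamma^{t_i}=V_{rt}^\pi$.
\end{proof}

\begin{example}
In Example~\ref{ex:intro}, take $\gamma=0.9$ and the delays $0.1$ and $0$. Then $(t_1,t_2)=(1.1,2.1)$, and the return is about $11.13$. With probability about $0.895$, the timestamps round to $(1,2)$, with return $11.3$. Otherwise they round to $(2,3)$, with return about $9.72$. The average is the original return. Each rounded schedule would violate a strict constraint in real time, but in $\Mca$ the guards are decided by the regions, which rounding leaves unchanged.
\end{example}

For the other direction, let $\pi'$ be a positional policy of $\Mca$ and let $0<\delta\le1/2$. Its \emph{$\delta$-lifting} is the following positional policy of $\Mrt$. In a state $(s,u,v)$, at most one corner $\alpha$ satisfies $\diam P(v,\alpha)<\delta$, namely the integer valuation nearest to $v$. If there is one and $\pi'(s,u,[v],\alpha)=(k,\sigma,a)$, play $(d,a)$, where $d$ $\delta$-fits $k$ and $[v+d+1]$ is the target of $(k,\sigma)$. Lemma~\ref{lem:step}(a) provides such a $d$, without using $T$. In all other states, play arbitrarily.

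\begin{lemma}[Lifting]\label{lem:lift}
The $\delta$-lifting $\pi$ of $\pi'$ satisfies $|V_{rt}^\pi-V_{ca}^{\pi'}|\le 2B\delta/(1-\gamma)^2$.
\end{lemma}

\begin{proof}
Run both policies on the same environment outcomes. Initially the set of offsets is $\{0\}$. By Lemma~\ref{lem:step}(b) and induction, the runs have the same untimed part and the same regions, and $\diam P(v_i,\alpha_i)<\delta$ at every step. Hence $|d_i-k_i|<\delta$, and so $|t_i-n_i|\le i\delta$. Since $t_i,n_i\ge i$, the mean value theorem gives $|\gamma^{t_i}-\gamma^{n_i}|\le\lambda\gamma^i\,i\delta$. By~\eqref{eq:linear}, the two returns differ by at most
\[
\frac{2B}{\gamma\lambda}\sum_{i\ge0}\lambda\gamma^i\,i\delta=\frac{2B\delta}{(1-\gamma)^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ we have $V^*_{rt}=V^*_{ca}$. Moreover, let $\varepsilon>0$ and
\[
\delta=\min\Big\{\frac12,\ \frac{\varepsilon(1-\gamma)^2}{2B}\Big\},
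\]
and run Q-learning on $\Mca$ under the standard assumptions. Almost surely, after finitely many updates, the $\delta$-lifting of every greedy policy is $\varepsilon$-optimal for $\Mrt$, for every $s_0\in S$.
\end{theorem}

\begin{proof}
By Fact~\ref{fact:q}, every greedy policy $\pi'$ is eventually optimal for $\Mca$. By Lemmas~\ref{lem:lift} and~\ref{lem:round}, its lifting $\pi$ then satisfies
\[
V^*_{rt}\ \ge\ V_{rt}^\pi\ \ge\ V^*_{ca}-\varepsilon\ \ge\ V^*_{rt}-\varepsilon.
\]
So $\pi$ is $\varepsilon$-optimal. Letting $\varepsilon\to0$ gives $V^*_{rt}=V^*_{ca}$.
\end{proof}

\section{Technical Discussion of the Closest Works}\label{sec:discussion}

\subsection{Comparison with the Original Proof}
\begin{itemize}
\item The argument in~\cite[Lemmas~3--6]{RMRPK25} expands $\gamma^t$ around $\gamma=1$, bounds the remainder, and optimizes the affine part over the timings of a trajectory. It then passes from trajectories to policies, from near-corner policies to the abstraction, and back. Lemma~\ref{lem:round} replaces all but the last of these stages by an equality. A rounded timestamp depends only on the timestamp and on $\xi$, so trajectories with a common past are automatically rounded alike.

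\item Two details of the abstraction are left implicit in~\cite{RMRPK25}. First, we forget clocks above $M$ only after the target is chosen. Second, that paper notes that some successors are invalid without listing them. Moves with $k=0$ and $\sigma<0$ must be among them, since no nonnegative delay implements such a move. Excluding $k=M$ with $\sigma>0$ changes nothing, since for $k=M$ every clock exceeds $M$ in every target.

\item Theorem~\ref{thm:main} covers a bounded horizon through the step counter, which is unnecessary if all runs terminate within $H$ steps anyway. One could instead learn without the counter and truncate returns only when evaluating policies. Truncation changes each value by at most $B(M+1)\gamma^H/(1-\gamma)$, which tends to $0$ with $\gamma$. The original statement, which asks for some $\gamma$, therefore follows under this reading too.
\end{itemize}

\subsection{Comparison with Proofs for Priced Timed Automata}
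The corner-point arguments of~\cite{BBL08,FL09} fix a finite path and optimize over the polyhedron of its timings. The expected-price argument of~\cite{KNPS06} uses linear programming on a finite unfolding of a strategy, followed by a limit. Here~\eqref{eq:identity} gives the required convex combination explicitly, for all branches and all steps at once. We therefore need no optimization over timings, no integrality theorem for polyhedra and no finite unfolding.

\section{Conclusion}
The corner-point abstraction of a TRM preserves the optimal real-time value for every discount factor in $(0,1)$. The discount factor can thus be chosen to suit the task, independently of the desired accuracy. One optimal abstract policy serves for all $\varepsilon$, since only the lifting precision $\delta$ depends on it.

\begin{thebibliography}{99}

\bibitem{AD94}
R.~Alur and D.~L. Dill.
A theory of timed automata.
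\emph{Theoretical Computer Science} 126(2), 183--235 (1994).

\bibitem{BT96}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Neuro-Dynamic Programming}.
Athena Scientific (1996).

\bibitem{BTV99}
D.~Bertsimas, C.-P. Teo and R.~Vohra.
On dependent randomized rounding algorithms.
\emph{Operations Research Letters} 24(3), 105--114 (1999).

\bibitem{BBL08}
P.~Bouyer, E.~Brinksma and K.~G. Larsen.
Optimal infinite scheduling for multi-priced timed automata.
\emph{Formal Methods in System Design} 32(1), 3--23 (2008).

\bibitem{FL09}
U.~Fahrenberg and K.~G. Larsen.
Discount-optimal infinite runs in priced timed automata.
\emph{Electronic Notes in Theoretical Computer Science} 239, 179--191 (2009).

\bibitem{Gri72}
R.~C. Grinold.
The payment scheduling problem.
\emph{Naval Research Logistics Quarterly} 19(1), 123--136 (1972).

\bibitem{HMP92}
T.~A. Henzinger, Z.~Manna and A.~Pnueli.
What good are digital clocks?
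In \emph{ICALP}, LNCS 623, 545--558. Springer (1992).

\bibitem{JKNT09}
M.~Jurdzi\'nski, M.~Kwiatkowska, G.~Norman and A.~Trivedi.
Concavely-priced probabilistic timed automata.
In \emph{CONCUR}, LNCS 5710, 415--430. Springer (2009).

\bibitem{KNP19}
M.~Kwiatkowska, G.~Norman and D.~Parker.
Verification and control of turn-based probabilistic real-time games.
arXiv:1906.09142 (2019).

\bibitem{KNPS06}
M.~Kwiatkowska, G.~Norman, D.~Parker and J.~Sproston.
Performance analysis of probabilistic timed automata using digital clocks.
\emph{Formal Methods in System Design} 29(1), 33--78 (2006).

\bibitem{Put94}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley (1994).

\bibitem{RMRPK25}
R.~Roy, A.~Majumdar, R.~Raha, D.~Parker and M.~Kwiatkowska.
About time: Model-free reinforcement learning with timed reward machines.
arXiv:2512.17637 (2025).

\bibitem{IKVM22}
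R.~Toro Icarte, T.~Q. Klassen, R.~Valenzano and S.~A. McIlraith.
Reward machines: Exploiting reward function structure in reinforcement learning.
\emph{Journal of Artificial Intelligence Research} 73, 173--208 (2022).

\bibitem{WD92}
C.~J. C.~H. Watkins and P.~Dayan.
Q-learning.
\emph{Machine Learning} 8, 279--292 (1992).

\end{thebibliography}

\end{document}
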